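\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xb}{\bar x}
\newcommand{\xba}{\bar x^*}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the minimal size of subspace containing derivatives\\ of subgradient mappings}
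\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.} Variational strong convexity of a prox-regular function $f$ on $\R^n$ can be tested by one matrix inequality for each subspace in the $f$-attentive subspace containing (SC) derivative of $\partial f$. We ask how small this derivative can be. Let $n-d$ be the dimension of the intersection of its subspaces, and let $n-k$ be the largest dimension of a subspace lying in the $f$-attentive tangent cone to the graph of $\partial f$. We show that there are always at least $d+1$ subspaces. If $\partial f$ is $f$-attentively semismooth, as it is for semialgebraic $f$, or if the tangent cone is piecewise linear, there are at least $2^k+d-k$. For $n\geq2$ both bounds are attained by convex functions, the first for every $d$ and the second for every possible pair $(k,d)$. In the semismooth case, exactly $2^k$ subspaces occur only if the tangent cone is a linear symplectic image of the complementarity set. We also give convex piecewise linear-quadratic functions for which $2^k$ of the matrix inequalities are indispensable.\par
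}

\section{Introduction}

For the prox-regular functions of Poliquin and Rockafellar \cite{PR96}, tilt-stability \cite{PR98} and variational strong convexity \cite{R19} can be read off from generalized derivatives of the subgradient mapping. Gfrerer \cite{G1} proved this without subdifferential continuity, by means of $f$-attentive derivatives. One of his criteria uses the limiting coderivative. Another uses the {\em subspace containing derivative} (SC derivative) of Gfrerer and Outrata \cite{GO22}, a family $\Sp$ of $n$-dimensional subspaces of the graph of the coderivative, and it requires one matrix inequality for each member of $\Sp$. The appeal of the second criterion is that $\Sp$ is only a skeleton of the coderivative and should be easier to handle, cf.\ \cite{G1,GO26}.

This paper is about how small the skeleton can be. It is nonempty \cite[Proposition 3.5]{G1}, and the case of a single subspace corresponds to strict proto-differentiability \cite{G2}. For special classes one can count. If $f$ is the sum of a $C^2$ function and the indicator of $\R^n_+$, and strict complementarity fails in $k$ components, then $|\Sp|=2^k$. For the indicator of a polyhedron, the subspaces correspond to the faces of the critical cone. Related counts are known for the B-differential of the componentwise minimum of two affine mappings \cite{DGP}. The closest analogue in polytope theory is the theorem of Blind and Blind \cite{BB} that a $k$-polytope without triangular faces has at least $2^k$ vertices. All these results rely on a given convex polyhedral structure. The pieces of a general subgradient mapping may live on nonconvex or disconnected sets, and we are not aware of a lower bound that covers them.

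We show that complementarity is in fact the most economical case. Let $T$ be the $f$-attentive tangent cone to $\gph\partial f$, let $n-k$ be the largest dimension of a subspace contained in $T$, and let $n-d$ be the dimension of the intersection of all members of $\Sp$. Then $k\leq d$, and every prox-regular function satisfies
\[|\Sp|\geq d+1.\]
If $\partial f$ is $f$-attentively semismooth or $T$ is piecewise linear, then
\begin{equation}\label{EqMain}|\Sp|\geq 2^k+d-k.\end{equation}
For instance, at any pair where $T$ contains no line, {\em every} semialgebraic prox-regular function has at least $2^n$ subspaces in its SC derivative. Both bounds are best possible for $n\geq2$, and in the semismooth case $|\Sp|=2^k$ forces $T$ to be the complementarity set in suitable coordinates. The reason for the exponential growth is that the subspaces are self-adjoint. For monotone mappings that are not subgradient mappings, $n+1$ subspaces can suffice when $k=n$.

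These bounds count all the inequalities in Gfrerer's criterion, and for a particular function some may be redundant. For the orthant a single one implies the others. We show by example that no such reduction is available in general.

Section 2 collects the required notions and reduces the problem to Lipschitzian gradient mappings. Section 3 treats piecewise linear gradient mappings and contains the combinatorial core of the argument. The lower bounds and the case of equality are established in Section 4. Section 5 is devoted to sharpness and to consequences for the test of variational convexity.

We write $\B_t(x)$ for the open ball with center $x$ and radius $t$, $e_i$ for the unit vectors, and $t_+:=\max\{t,0\}$. For a matrix $A$ we put $\gph A:=\{(z,Az)\mid z\in\R^n\}$. All hyperplanes and lines pass through the origin unless stated otherwise.

\section{Preliminaries from variational analysis}

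Our terminology follows \cite{RW}, and $\partial f$ is the limiting subdifferential. An lsc function $f:\R^n\to(-\infty,\infty]$ is {\em prox-regular} at $\xb$ for $\xba\in\partial f(\xb)$ if there are $r\geq0$ and $\epsilon>0$ with
\begin{equation}\label{EqProx}
f(x')\geq f(x)+\skalp{x^*,x'-x}-\frac r2\norm{x'-x}^2\quad\mbox{for all } x'\in\B_\epsilon(\xb),\ (x,x^*)\in\Gamma,
\end{equation}
where $\Gamma:=\{(x,x^*)\in\gph\partial f\cap(\B_\epsilon(\xb)\times\B_\epsilon(\xba))\mid f(x)<f(\xb)+\epsilon\}$. By a theorem of Rockafellar, cf.\ \cite[Theorem 2.7]{G1}, $f$ is {\em variationally $s$-convex} at $\xb$ for $\xba$ if and only if \eqref{EqProx} holds with $r=-s$ and some $\epsilon>0$. The supremum of these $s\in\R$ is the {\em exact bound} of variational convexity. Variational strong convexity means that it is positive.

A sequence $(x_\nu,x^*_\nu)\in\gph\partial f$ converges {\em $f$-attentively} to $(x,x^*)$ if it converges and $f(x_\nu)\to f(x)$. Admitting only such sequences in the definition of the tangent cone gives the cone $T^f_{\gph\partial f}(x,x^*)$. Let $\mathcal O^f$ be the set of pairs at which this cone is an $n$-dimensional subspace. The {\em $f$-attentive SC derivative} $\Sp_f(\partial f)(\xb,\xba)$ consists of all limits of these subspaces along sequences in $\mathcal O^f$ converging $f$-attentively to $(\xb,\xba)$. We abbreviate
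\[T:=T^f_{\gph\partial f}(\xb,\xba),\qquad \Sp:=\Sp_f(\partial f)(\xb,\xba).\]

On $\R^n\times\R^n$ we use the symplectic form $\omega((z,z^*),(w,w^*)):=\skalp{z^*,w}-\skalp{z,w^*}$. A linear mapping is {\em symplectic} if it preserves $\omega$. An $n$-dimensional subspace $L$ is {\em Lagrangian}, or self-adjoint in the language of \cite{G1}, if $\omega$ vanishes on $L\times L$. In this case $\omega(a,\cdot)$ vanishes on $L$ only for $a\in L$. The graph of a matrix is Lagrangian exactly when the matrix is symmetric.

\begin{theorem}[{\cite[Remark 2.8, Lemma 3.4, Proposition 3.5, Corollary 5.4]{G1}}]\label{ThG}
Let $f$ be prox-regular at $\xb$ for $\xba$ with parameters $r$ and $\epsilon$.
\begin{enumerate}
\item[(i)] There is a finite function $\widehat f$ such that $\widehat f+\frac r2\norm{\cdot}^2$ is convex and $\gph\partial\widehat f$ coincides with $\Gamma$ near $(\xb,\xba)$.
\item[(ii)] A sequence converges $f$-attentively to a point of $\Gamma$ if and only if it converges to that point and eventually lies in $\Gamma$. At points of $\Gamma$, the $f$-attentive tangent cones and SC derivatives are the ordinary ones of $\Gamma$.
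\item[(iii)] Every $L\in\Sp$ is Lagrangian and equals $\rge(P,W):=\{(Pp,Wp)\mid p\in\R^n\}$ for unique symmetric matrices with $P^2=P$ and $W(I-P)=I-P$. The exact bound of variational convexity is at least $s$ if and only if
\begin{equation}\label{EqTest}
PWP-sP\mbox{ is positive semidefinite for every }\rge(P,W)\in\Sp.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{definition}\label{DefInd}
Let $f$ be prox-regular at $\xb$ for $\xba$.
\begin{enumerate}
\item The {\em degeneracy indices} of $f$ at $(\xb,\xba)$ are
\[k:=n-\max\{\dim F\mid F\subset T\mbox{ is a subspace}\},\qquad d:=n-\dim\bigcap_{L\in\Sp}L.\]
\item $T$ is {\em piecewise linear} if it is covered by finitely many $n$-dimensional subspaces. A {\em piece} of $T$ is an $n$-dimensional subspace $L$ such that $T\cap L$ has nonempty interior relative to $L$.
\item $\partial f$ is {\em $f$-attentively semismooth} at $(\xb,\xba)$ if
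\begin{equation}\label{EqSS}
\dist\big((x-\xb,x^*-\xba),\,T^f_{\gph\partial f}(x,x^*)\big)=o\big(\norm{(x-\xb,x^*-\xba)}\big)
\end{equation}
as $(x,x^*)\in\mathcal O^f$ converges $f$-attentively to $(\xb,\xba)$.
\end{enumerate}
\end{definition}

Condition \eqref{EqSS} holds when $\Gamma$ is semismooth$^*$ at $(\xb,\xba)$, and hence whenever $f$ is semialgebraic, cf.\ \cite[Propositions 2.10 and 2.11]{GO22}.

For a Lipschitzian mapping $G$, the {\em B-differential} $\overline\nabla G(0)$ is the set of limits of Jacobians $\nabla G(u)$ as $u\to0$ through points of differentiability.

\begin{lemma}\label{LemRed}
Let $f$ be prox-regular at $\xb$ for $\xba$. Then there are a linear symplectic mapping $\Phi$ and a function $g:\R^n\to\R$ with Lipschitzian gradient $G$, $G(0)=0$, such that $\Phi(\Gamma-(\xb,\xba))$ coincides with $\gph G$ near the origin. Further,
\[\Phi T=T_{\gph G}(0,0),\qquad \{\Phi L\mid L\in\Sp\}=\{\gph A\mid A\in\overline\nabla G(0)\}.\]
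\end{lemma}
\begin{proof}
The function $h(y):=\widehat f(\xb+y)-\skalp{\xba,y}+\frac r2\norm y^2$ is convex and $0\in\partial h(0)$. The gradient $G$ of its Moreau envelope $g(u):=\min_y\{h(y)+\frac12\norm{y-u}^2\}$ is nonexpansive, and its graph is $\{(y+y^*,y^*)\mid y^*\in\partial h(y)\}$. So we can take $\Phi(z,z^*):=((1+r)z+z^*,rz+z^*)$, which is a composition of two symplectic shears. The formulas follow from Theorem \ref{ThG}(ii), because the tangent cone to $\gph G$ is an $n$-dimensional subspace exactly at the points of differentiability of $G$ \cite[Lemmas 3.2 and 3.11]{GO22}.
\end{proof}

None of the notions in Definition \ref{DefInd} is affected by $\Phi$.

Finally we need some exterior algebra. For an $n$-dimensional subspace $L\subset\R^{2n}$, let $\Omega(L)\in\Lambda^n\R^{2n}$ be the exterior product of a basis of $L$. It is unique up to a nonzero factor. For graphs we normalize it as
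\[\Omega(A):=(e_1,Ae_1)\wedge\dots\wedge(e_n,Ae_n).\]
Up to signs, the coordinates of $\Omega(A)$ are the number $1$ and the minors of $A$ of all orders. We use the weak continuity of minors \cite[Theorem 8.20]{Da} in the following form. If mappings $G_\nu$ with a common Lipschitz constant converge locally uniformly to $H$, then the mean of $\Omega(\nabla G_\nu)$ over any ball converges to the mean of $\Omega(\nabla H)$.

\section{Piecewise linear gradient mappings}

Throughout this section $\A$ is a finite set of $n\times n$ matrices, and $H:\R^n\to\R^n$ is a {\em continuous selection} of $\A$, i.e., $H$ is continuous and $H(z)\in\{Az\mid A\in\A\}$ for all $z$.

An {\em arrangement} in a subspace $E$ is a finite family of hyperplanes of $E$. Its {\em chambers} are the connected components of the complement of their union. Choose an arrangement in $\R^n$ such that, for all $A\neq A'$ in $\A$, one of its hyperplanes contains $\ker(A-A')$. By continuity, $H$ coincides on each chamber with a single matrix of $\A$. We call the matrices obtained in this way the {\em pieces} of $H$.

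We will follow the boundaries of the pieces by taking iterated jumps modulo $2$. This is a version of the flag cochains of Varchenko and Gelfand \cite{VG}. A related device was applied to piecewise linear functions in \cite{KPS}.

A {\em step function} on a subspace $E$ assigns a value in $\mathbb Z/2\mathbb Z$ to each chamber of an arrangement in $E$. We identify step functions that agree on a common refinement, so that they form a vector space over $\mathbb Z/2\mathbb Z$. For $E=\{0\}$ there is one chamber. The support of a step function $\chi$ is the closure of the union of the chambers with value $1$.

Given a hyperplane $E'$ of $E$, add it to the arrangement. The other hyperplanes induce an arrangement in $E'$, and each chamber $C'$ of it lies in the boundary of exactly two chambers $C^+,C^-$ in $E$. The {\em jump} of $\chi$ across $E'$ is the step function on $E'$ given by
\[(\delta_{E'}\chi)(C'):=\chi(C^+)+\chi(C^-).\]
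The operator $\delta_{E'}$ is linear, and for given $\chi$ only finitely many jumps are nonzero.

\begin{lemma}\label{LemJump}
Let $\chi$ be a step function on $E$.
\begin{enumerate}
\item[(i)] $\supp\delta_{E'}\chi\subset\supp\chi$ for every hyperplane $E'$ of $E$.
\item[(ii)] If all jumps of $\chi$ vanish, then $\chi$ is constant.
\item[(iii)] If $E''\subset E$ has codimension two, then $\sum_{E'}\delta_{E''}\delta_{E'}\chi=0$, where $E'$ runs through the hyperplanes of $E$ containing $E''$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) is clear. Statement (ii) holds because any two chambers are joined by a segment that crosses one hyperplane at a time.

For (iii), take $y\in E''$ lying only on those hyperplanes of the arrangement that contain $E''$. Consider a small circle around $y$ in an affine plane transversal to $E''$. It meets each of these hyperplanes $E'$ in two points and misses all the others. The value of $\delta_{E''}\delta_{E'}\chi$ at $y$ is the sum of the jumps of $\chi$ at these two points. Since $\chi$ changes its value an even number of times along the circle, the total is zero.
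\end{proof}

\begin{definition}
Let $F\subset\R^{2n}$ be a subspace of dimension $q\leq n$. An {\em exchange system over $F$} is a nonempty set $\F$ of flags
\[F=F_q\subset F_{q+1}\subset\dots\subset F_n,\qquad \dim F_i=i,\quad F_n\mbox{ Lagrangian},\]
such that for every flag in $\F$ and every $i\in\{q+1,\dots,n\}$ some flag in $\F$ differs from it exactly in position $i$. We denote by $\LL(\F)$ the set of the top spaces $F_n$.
\end{definition}

Exchange systems are subcomplexes of a Tits building of symplectic type. The first part of the next proof is the familiar gallery argument for finding opposite vertices, cf.\ \cite{AB}, but no building theory is needed.

\begin{lemma}\label{LemEx}
Let $\F$ be an exchange system over $F$ and let $j:=n-\dim F$.
\begin{enumerate}
\item[(i)] The vectors $\Omega(L)$, $L\in\LL(\F)$, span a space of dimension at least $2^j$.
\item[(ii)] If $|\LL(\F)|=2^j$, then there are vectors $a_1,b_1,\dots,a_j,b_j$ with $\omega(a_i,b_i)\neq0$ such that
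\begin{equation}\label{EqCube}
\LL(\F)=\big\{F+\spn\{c_1,\dots,c_j\}\mid c_i\in\{a_i,b_i\},\ i=1,\dots,j\big\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Let $j\geq1$ and $q:=\dim F$. Choose $a$ such that $F_{q+1}=F+\R a$ for some flag in $\F$, and put $\psi:=\omega(a,\cdot)$. Then $\psi$ vanishes on $F$.

Start from any flag with $F_{q+1}=F+\R a$ and let $L$ be its top space. If $a\in F_i\setminus F_{i-1}$ and $F_i$ is exchanged for $F_i'$, then $a\notin F_i'$, because $F_i\cap F_i'=F_{i-1}$. Hence exchanges in the positions $q+1,\dots,n$, in this order, lead to a flag whose top space $L'$ satisfies
\begin{equation}\label{EqNeighbor}a\notin L',\qquad\dim(L\cap L')=n-1.\end{equation}
Since $L'$ is Lagrangian, $\psi$ does not vanish on it. For the new flag let $i<n$ be the largest index with $F_i\subset\ker\psi$, so that $F_i=F_{i+1}\cap\ker\psi$. If $i>q$, an exchange in position $i$ lowers this index by one. After finitely many steps we reach a flag with $F_{q+1}=F+\R b$ and $\omega(a,b)\neq0$.

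The flags through $F+\R a$ form an exchange system $\F_a$ over $F+\R a$. Those through $F+\R b$ form an exchange system $\F_b$ over $F+\R b$.

ad (i): Let $U_a$ and $U_b$ be the spans of the vectors $\Omega(L)$ for $L\in\LL(\F_a)$ and $L\in\LL(\F_b)$, respectively. By induction both have dimension at least $2^{j-1}$. Consider $\alpha\in U_a\cap U_b$. The contraction $\iota_\psi\alpha$ is zero because $\psi$ vanishes on every $L\in\LL(\F_a)$, and $b\wedge\alpha=0$ because every $L\in\LL(\F_b)$ contains $b$. Thus
\[0=\iota_\psi(b\wedge\alpha)=\psi(b)\,\alpha-b\wedge\iota_\psi\alpha=\omega(a,b)\,\alpha.\]
So $U_a\cap U_b=\{0\}$ and (i) follows.

ad (ii): No Lagrangian subspace contains both $a$ and $b$. Therefore $\LL(\F)$ is the disjoint union of $\LL(\F_a)$ and $\LL(\F_b)$, each having $2^{j-1}$ members. By induction $\LL(\F_a)$ consists of the spaces $L=F+\spn\{a,c_2,\dots,c_j\}$ with $c_i\in\{a_i,b_i\}$. Adding multiples of $a$ to $a_i$ and $b_i$ changes neither these spaces nor $\omega(a_i,b_i)$, so we may assume that $\omega(a_i,b)=\omega(b_i,b)=0$.

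For each such $L$, the space $L'$ from \eqref{EqNeighbor} must belong to $\LL(\F_b)$. Hence
\[L\cap L'\subset L\cap\ker\omega(\cdot,b)=F+\spn\{c_2,\dots,c_j\},\]
and equality holds by dimension. Thus $L'=F+\spn\{b,c_2,\dots,c_j\}$. Since $L=(L'\cap\ker\psi)+\R a$, different $L$ give different $L'$, and these exhaust $\LL(\F_b)$. Put $a_1:=a$ and $b_1:=b$.
\end{proof}

\begin{proposition}\label{PropPL}
Assume that all pieces of $H$ are symmetric and let $A$ be one of them. Then there are a subspace $F\subset\gph A\cap\gph H$ and an exchange system over $F$ whose top spaces are graphs of pieces of $H$. In particular, $H$ has at least $2^{n-\dim F}$ pieces.
\end{proposition}
\begin{proof}
For a piece $B$ let $\chi_B$ be the step function on $\R^n$ that equals $1$ on the chambers where $H=B$. Then $H=B$ on $\supp\chi_B$. For a chain $\mathbf E=(E_q\subset\dots\subset E_n=\R^n)$ of subspaces with $\dim E_i=i$, put
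\[\delta_{\mathbf E}:=\delta_{E_q}\delta_{E_{q+1}}\cdots\delta_{E_{n-1}},\]
which is the identity if $q=n$.

Take the smallest $q$ for which some chain satisfies $\delta_{\mathbf E}\chi_A\neq0$, and let $E$ be the bottom space of such a chain. All jumps of $\delta_{\mathbf E}\chi_A$ vanish by minimality, so this function is identically $1$ by Lemma \ref{LemJump}(ii). Lemma \ref{LemJump}(i) now gives $E\subset\supp\chi_A$. Consequently
\[F:=\{(z,Az)\mid z\in E\}\subset\gph A\cap\gph H.\]

Call a pair $(B,\mathbf E)$ {\em active} if $B$ is a piece, $\mathbf E$ is a chain with bottom space $E$, and $\delta_{\mathbf E}\chi_B\neq0$. Active pairs exist. For each of them $\supp\chi_B$ contains a nonempty open subset of $E$, whence $B=A$ on $E$. We associate with it the flag
\[F_i:=\{(z,Bz)\mid z\in E_i\},\qquad i=q,\dots,n.\]
It starts with $F$ and ends with the Lagrangian subspace $\gph B$. It remains to verify the exchange property for the flag of an active pair $(B,\mathbf E)$.

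Let first $q<i<n$. By Lemma \ref{LemJump}(iii), the sum of $\delta_{\mathbf E'}\chi_B$ over all chains $\mathbf E'$ that agree with $\mathbf E$ outside position $i$ is zero. The term with $\mathbf E'=\mathbf E$ is nonzero, so there is a second nonzero term. The flag of this pair $(B,\mathbf E')$ differs from the given one exactly in position $i$.

Now let $i=n>q$, and let $\A'$ be the set of pieces that agree with $B$ on $E_{n-1}$. By continuity of $H$, the pieces on the two sides of a chamber in $E_{n-1}$ agree on that chamber, and hence on $E_{n-1}$. So both or neither of them belong to $\A'$. This means $\delta_{E_{n-1}}\sum_{B'\in\A'}\chi_{B'}=0$, and therefore $\sum_{B'\in\A'}\delta_{\mathbf E}\chi_{B'}=0$. Thus $(B',\mathbf E)$ is active for some $B'\in\A'\setminus\{B\}$, and its flag differs from the given one exactly in position $n$.

The last assertion follows from Lemma \ref{LemEx}(i).
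\end{proof}

The choice of a nonzero jump of maximal order parallels the use of monomials of maximal degree for Boolean functions, due to Nisan and Smolensky, cf.\ \cite{BW}.

\section{Lower bounds for the size of the SC derivative}

Two further lemmas are needed to pass to general functions. In both, $G=\nabla g$ is Lipschitzian on $\R^n$, $G(0)=0$ and $K:=\overline\nabla G(0)$. By boundedness of the Jacobians,
\begin{equation}\label{EqNearK}
\dist(\nabla G(u),K)\to0\quad\mbox{as $u\to0$ through points of differentiability.}
\end{equation}

\begin{lemma}\label{LemBlow}
Let $T:=T_{\gph G}(0,0)$.
\begin{enumerate}
\item[(i)] $\bigcap_{A\in K}\gph A\subset T$.
\item[(ii)] If $G$ is semismooth at $0$ in the sense of \eqref{EqSS}, then $T\subset\bigcup_{A\in K}\gph A$.
\item[(iii)] If $T$ is piecewise linear, then $T=\gph H$ for a continuous selection $H$ of finitely many matrices. The pieces of $T$ are the graphs of the pieces $A$ of $H$. Each such $A$ is symmetric and satisfies $\Omega(A)\in\spn\{\Omega(B)\mid B\in K\}$.
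\end{enumerate}
\end{lemma}
\begin{proof}
Put $G_t(z):=G(tz)/t$. We call any locally uniform limit $H$ of a sequence $G_{t_\nu}$ with $t_\nu\downarrow0$ a {\em blow-up}. By Lipschitz continuity and the Arzel\`a--Ascoli theorem, blow-ups exist and $T$ is the union of their graphs.

ad (i): If $Aw=c$ for all $A\in K$, then \eqref{EqNearK} shows that every blow-up satisfies $\nabla H\,w=c$ almost everywhere. Hence $H(w)=c$.

ad (ii): Let $z^*=\lim_\nu G_{t_\nu}(z)$. Choose points of differentiability $u_\nu$ with $\norm{u_\nu-t_\nu z}\leq t_\nu^2$. Along a subsequence $\nabla G(u_\nu)\to A\in K$. The distance from $(u_\nu,G(u_\nu))$ to $\gph\nabla G(u_\nu)$ is $o(t_\nu)$, and dividing by $t_\nu$ yields $z^*=Az$.

ad (iii): Let $\A$ be the set of matrices whose graphs are among the finitely many subspaces covering $T$. The other subspaces project onto proper subspaces of the first factor. Thus every blow-up satisfies $H(z)\in\{Az\mid A\in\A\}$ on a dense set, and by continuity everywhere. A continuous selection is determined by its pieces on finitely many chambers, so there are only finitely many blow-ups. They form the cluster set of the continuous and relatively compact curve $t\mapsto G_t$, and this set is connected. Hence there is exactly one blow-up $H$, and $T=\gph H$.

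If $T$ contains a nonempty open subset of an $n$-dimensional subspace $L$, then the projection onto the first factor is injective on $L$. So $L$ is the graph of a matrix that agrees with $H$ on an open set. This identifies the pieces of $T$.

Finally, let $H=A$ on a ball. By \eqref{EqNearK} and the weak continuity of minors, $\Omega(A)$ lies in the span of the $\Omega(B)$, $B\in K$. In particular $A\in\spn K$, so $A$ is symmetric.
\end{proof}

The next lemma says that a finite B-differential has many rank-one matrices in the span of its differences. For two matrices this is in the spirit of the rigidity theorem of Ball and James \cite{BJ}. Step 2 of the proof is a standard argument of compensated compactness \cite{Ta}.

\begin{lemma}\label{LemFourier}
Assume that $K$ is finite and put
\[V:=\spn\{A-B\mid A,B\in K\},\qquad Z:=\{\xi\in\R^n\mid\xi\xi^T\in V\}.\]
If $w$ is orthogonal to $Z$, then $Aw$ does not depend on $A\in K$. Consequently
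\[\dim\spn Z\geq n-\dim\bigcap_{A\in K}\gph A.\]
\end{lemma}
\begin{proof}
After subtracting a quadratic form from $g$ we may assume that $0\in K$, so that $K\subset V$. Let $\Pi$ be the orthogonal projection of the symmetric matrices onto $V^\perp$. Consider arbitrary sequences $u_\nu\to0$ and $t_\nu\downarrow0$. Along a subsequence, the functions
\[g_\nu(y):=t_\nu^{-2}\big(g(u_\nu+t_\nu y)-g(u_\nu)-t_\nu\skalp{G(u_\nu),y}\big)\]
converge locally in $C^1$ to a function $h$ with Lipschitzian gradient. By \eqref{EqNearK}, $\dist(\nabla^2g_\nu,K)\to0$ in $L^\infty$ on bounded sets. Hence $\Pi\nabla^2h=0$.

{\em Step 1: $\nabla^2h\,w$ is constant.} The function $h$ is a tempered distribution, and its Fourier transform satisfies $\Pi(\xi\xi^T)\hat h=0$. So $\hat h$ is supported in $Z\subset w^\perp$. Since $\hat h$ has finite order, $\skalp{\xi,w}^N\hat h=0$ for some $N$, cf.\ \cite[Theorem 2.3.3]{Ho}. This means $\partial_w^Nh=0$. The mollifications of $\nabla^2h$ are therefore polynomials on all affine lines parallel to $w$. Being bounded, they are constant on these lines. Thus $\nabla^2\partial_wh=\partial_w\nabla^2h=0$, and $\nabla^2h\,w$ equals a constant vector $c$.

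{\em Step 2: $\nabla^2g_\nu w\to c$ in $L^2(\B_1(0))$.} Let $\zeta$ be smooth, compactly supported and equal to $1$ on $\B_1(0)$, and put $v_\nu:=\zeta(g_\nu-h)$. The difference $\nabla^2v_\nu-\zeta\nabla^2(g_\nu-h)$ tends to zero uniformly. So $\nabla^2v_\nu$ is bounded in $L^2$ and $\Pi\nabla^2v_\nu\to0$ in $L^2$. By homogeneity and compactness of the unit sphere, for every $\eta>0$ there is $C_\eta$ with
\[\skalp{\xi,w}^2\norm\xi^2\leq\eta\norm\xi^4+C_\eta\norm{\Pi(\xi\xi^T)}^2,\qquad\xi\in\R^n,\]
where matrices carry the Frobenius norm. Plancherel's theorem gives
\[\norm{\nabla^2v_\nu w}_{L^2}^2\leq\eta\norm{\nabla^2v_\nu}_{L^2}^2+C_\eta\norm{\Pi\nabla^2v_\nu}_{L^2}^2.\]
Letting first $\nu\to\infty$ and then $\eta\downarrow0$ proves the claim. It follows that $c\in Kw:=\{Aw\mid A\in K\}$.

{\em Step 3.} Let $\mu(u,t)$ be the mean of $\nabla^2g\,w$ over $\B_t(u)$. As the sequences above were arbitrary, $\dist(\mu(u,t),Kw)\to0$ for $u\to0$ and $t\downarrow0$. The set $Kw$ is finite and $\mu$ is continuous on the connected sets $\B_\rho(0)\times(0,\rho)$. Hence $\mu(u,t)$ converges to a single $\bar c\in Kw$.

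If $G$ is differentiable at $u$, the mappings $(G(u+t\,\cdot)-G(u))/t$ converge to $\nabla G(u)$ uniformly on the closed unit ball. The divergence theorem then yields $\mu(u,t)\to\nabla G(u)w$ as $t\downarrow0$. Therefore $\nabla G(u)w\to\bar c$ as $u\to0$, which means that $Kw=\{\bar c\}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{ThMain}
Let the lsc function $f:\R^n\to(-\infty,\infty]$ be prox-regular at $\xb$ for $\xba$, with degeneracy indices $k$ and $d$. Then the following statements hold.
\begin{enumerate}
\item[(i)] $k\leq d$ and $|\Sp|\geq d+1$.
\item[(ii)] If $T$ is piecewise linear, then for every piece $L$ of $T$ there is an integer $j\geq k$ such that $L\cap T$ contains a subspace of dimension $n-j$, $T$ has at least $2^j$ pieces, and
\[|\Sp|\geq2^j+(d-j)_+.\]
\item[(iii)] If $T$ is piecewise linear, or if $\partial f$ is $f$-attentively semismooth at $(\xb,\xba)$, then
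\[|\Sp|\geq2^k+d-k.\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{LemRed} we may replace $\partial f$ by $G$, so that $\Sp=\{\gph A\mid A\in K\}$. In the estimates for $|\Sp|$ we may assume that $K$ is finite. With $V$ and $Z$ as in Lemma \ref{LemFourier} we then have $\dim\spn Z\geq d$.

ad (i): The inequality $k\leq d$ is Lemma \ref{LemBlow}(i). If $\xi_1,\dots,\xi_d\in Z$ are linearly independent, so are the matrices $\xi_i\xi_i^T\in V$. Hence $d\leq\dim V\leq|K|-1$.

ad (ii): By Lemma \ref{LemBlow}(iii), $T=\gph H$ and $L=\gph A$ for a piece $A$ of $H$. Let $F=\{(z,Az)\mid z\in E\}$ and the exchange system $\F$ be given by Proposition \ref{PropPL}, and put $j:=n-\dim F$. Then $F\subset L\cap T$, so $j\geq k$, and $T$ has at least $2^j$ pieces.

Let $U:=\spn\{\Omega(B)\mid B\in K\}$. The number $1$ and the entries of $B$ are, up to signs, coordinates of $\Omega(B)$. Hence there is a linear mapping $R$ on $\Lambda^n\R^{2n}$ with
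\[R\,\Omega(B)=(B-A)|_E\quad\mbox{for every matrix }B.\]
If $\gph B\in\LL(\F)$, then $\Omega(B)\in U$ by Lemma \ref{LemBlow}(iii), and $R\,\Omega(B)=0$ because $F\subset\gph B$. So Lemma \ref{LemEx}(i) gives $\dim(U\cap\ker R)\geq2^j$.

On the other hand, $R(U)$ contains $S|_E$ for every $S\in V$. Since $\dim E^\perp=j$, there are $(d-j)_+$ vectors $\xi_i\in Z$ for which the functionals $\skalp{\xi_i,\cdot}$ are linearly independent on $E$. The mappings $\xi_i\xi_i^T|_E\in R(U)$ are then linearly independent as well. Altogether,
\[|K|\geq\dim U=\dim(U\cap\ker R)+\dim R(U)\geq2^j+(d-j)_+.\]

ad (iii): In the semismooth case $T$ is piecewise linear by Lemma \ref{LemBlow}(ii), since $K$ is finite. So (ii) applies in both cases, and it remains to note that $2^j-j$ is nondecreasing on the nonnegative integers.
\end{proof}

Any finite family of $n$-dimensional subspaces covering $T$ includes all pieces of $T$. By (ii), it has at least $2^k$ members. Thus the exponential size cannot be avoided by passing to another subspace-valued derivative that covers the tangent cone.

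Next we describe the case of equality. The model is the {\em complementarity set}
\[\Sigma_k:=\spn\{(e_l,0)\mid l>k\}+\sum_{i=1}^k\big(\R_+(e_i,0)\cup\R_+(0,-e_i)\big),\]
which is the graph of the normal cone mapping of $\R^k_+\times\R^{n-k}$.

\begin{theorem}\label{ThEq}
Let $f$ be prox-regular at $\xb$ for $\xba$ and let $\partial f$ be $f$-attentively semismooth there. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $|\Sp|=2^k$.
\item[(ii)] $T=\Psi\Sigma_k$ for a linear symplectic mapping $\Psi$, and $\Sp$ is the set of pieces of $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Sigma_k$ has $2^k$ pieces, (ii) implies (i). Assume (i) and keep the notation of the preceding proof. By Lemma \ref{LemBlow}(ii), all pieces of $T=\gph H$ belong to $\Sp$. Hence
\[2^k=|\Sp|\geq|\LL(\F)|\geq2^j\geq2^k.\]
So $j=k$, and $\Sp=\LL(\F)$ is the set of pieces of $T$ and has the form \eqref{EqCube}. Since all its members are Lagrangian, $F$ and the planes $\spn\{a_i,b_i\}$ are mutually $\omega$-orthogonal. In particular the vectors $a_i,b_i$ are linearly independent modulo $F$.

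An {\em orthant} of $L=F+\spn\{c_1,\dots,c_k\}\in\Sp$ is a set $O=F+\{\sum_it_ic_i\}$ in which the $t_i$ range over the nonzero reals with prescribed signs. It meets no other member of $\Sp$. Therefore, if $(z,H(z))\in O$, then $(z',H(z'))\in L$ for all $z'$ near $z$. Since $L$ is a graph, $T\cap O$ is open in $O$. It is also closed in $O$, so $T$ contains every orthant it meets.

The union of these orthants is dense in $T$, because the remaining points project into finitely many hyperplanes of $\R^n$. Each $L\in\Sp$ is a piece and therefore contributes at least one orthant. The closed set $T$ contains no subspace of dimension $n-k+1$. Hence it cannot contain both $F+\R_+a_i$ and $F-\R_+a_i$, and the same holds for $b_i$. After changing signs we arrive at
\[T=F+\sum_{i=1}^k(\R_+a_i\cup\R_+b_i).\]

By interchanging $a_i$ and $b_i$ if necessary and scaling with positive factors, we achieve $\omega(a_i,b_i)=1=\omega((e_i,0),(0,-e_i))$. The space $F$ is Lagrangian in the $\omega$-orthogonal complement of the $a_i,b_i$. So these vectors and a basis of $F$ extend to a symplectic basis of $\R^{2n}$, which provides $\Psi$.
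\end{proof}

\section{Sharpness and consequences for the point-based test}

For a function with Lipschitzian gradient, $\Sp$ consists of the graphs of the matrices in the B-differential of the gradient. We will use that a continuous selection of finitely many $C^1$ mappings has, at each point of differentiability, the Jacobian of one of them. Indeed, it agrees with one of these Jacobians in each direction, and $\R^n$ is not a finite union of proper subspaces.

\begin{theorem}\label{ThSharp}
Let $n\geq2$ and $0\leq k\leq d\leq n$. There is a convex function $f:\R^n\to\R$ with Lipschitzian gradient such that, at $(\xb,\xba)=(0,0)$, the degeneracy indices are $k$ and $d$, $\nabla f$ is semismooth, $T$ is piecewise linear, and
\[|\Sp|=2^k+d-k.\]
In particular, the choice $k=0$ gives $|\Sp|=d+1$.
\end{theorem}
\begin{proof}
Put $f_0(x):=\frac12\norm x^2+\frac12\sum_{l\leq k}(x_l)_+^2$. The identity $\nabla f_0(z)+\nabla f_0(-z)=\sum_{l\leq k}|z_l|e_l$ shows that the largest subspace in $\gph\nabla f_0$ has dimension $n-k$. If $d=k$, we take $f=f_0$.

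Let $d>k$. Fix a smooth function $\zeta:\R^n\to[0,1]$ with compact support in $\B_1(0)$ and $\zeta(0)=1$. For $0<\epsilon\leq1$ and $1\leq i\leq n$, define
\[\lambda_{i,\epsilon}(y):=\tfrac12\big(y_i+\epsilon\zeta(y)\big)_+^2-\tfrac12(y_i)_+^2.\]
This $C^1$ function vanishes outside the support of $\zeta$. On the three sets $\{y_i\leq-\epsilon\zeta\}$, $\{-\epsilon\zeta\leq y_i\leq0\}$ and $\{y_i\geq0\}$ it equals
\[0,\qquad\tfrac12(y_i+\epsilon\zeta)^2,\qquad\epsilon\zeta y_i+\tfrac12\epsilon^2\zeta^2,\]
respectively. So its gradient is $O(\epsilon)$, and its Hessian, where it exists, is either $O(\epsilon)$ or $e_ie_i^T+O(\epsilon)$. The second case occurs on a nonempty open set, and only where $|y_i|\leq\epsilon$.

Let $\epsilon_\nu\downarrow0$, and let the sequence $i_\nu$ take each of the values $k+1,\dots,d$ infinitely often. Put $\rho_\nu:=4^{-\nu}$ and $u_\nu:=-2\rho_\nu\sum_{l\neq i_\nu}e_l$. The closures of the balls $\B_{\rho_\nu}(u_\nu)$ lie in pairwise disjoint closed shells around the origin. On the $\nu$-th ball we have $\norm x\geq\rho_\nu$ and $f_0(x)=\frac12\norm x^2$. Define
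\[f(x):=f_0(x)+\sum_{\nu=1}^\infty\rho_\nu^2\,\lambda_{i_\nu,\epsilon_\nu}\Big(\frac{x-u_\nu}{\rho_\nu}\Big).\]
The summands have disjoint supports and uniformly bounded Hessians. Hence $\nabla f$ is Lipschitzian, and $f$ is convex if $\epsilon_1$ is small. Since $\nabla f(x)=\nabla f_0(x)+o(\norm x)$, we have $T=\gph\nabla f_0$. The B-differential of $\nabla f$ at $0$ is
\[\Big\{I+\sum_{l\in J}e_le_l^T\ \Big|\ J\subset\{1,\dots,k\}\Big\}\cup\big\{I+e_ie_i^T\mid k<i\leq d\big\}.\]
This gives the asserted indices and cardinality.

For semismoothness it suffices to show that $\nabla f(x)-\nabla^2f(x)x=o(\norm x)$ at points of differentiability of $\nabla f$. Outside the balls this difference vanishes. In the $\nu$-th ball it is $O(\epsilon_\nu\norm x)$, apart from a term $-x_{i_\nu}e_{i_\nu}$ in the second case above. Since the $i_\nu$-th coordinate of $u_\nu$ is zero, in that case $|x_{i_\nu}|\leq\epsilon_\nu\rho_\nu\leq\epsilon_\nu\norm x$.
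\end{proof}

The remaining examples are built from the function
\[\beta(a,b):=\begin{cases}
a^2&\mbox{if }0\leq2a\leq b,\\
b^2&\mbox{if }0\leq2b\leq a,\\
\frac13(4ab-a^2-b^2)&\mbox{if }a\leq2b\mbox{ and }b\leq2a,\\
0&\mbox{if }\min\{a,b\}\leq0.
\end{cases}\]
It is continuously differentiable, because the third expression equals both $a^2-\frac13(2a-b)^2$ and $b^2-\frac13(2b-a)^2$.

\begin{remark}
\begin{enumerate}
\item The index $k$ refers to subspaces {\em contained in} $T$. It cannot be replaced by the codimension of the lineality space of $T$, even for piecewise linear-quadratic functions. On $\R^3$ consider
\[f(x):=\beta(x_1+x_2,x_1-x_2)+\beta(x_3-x_1,-x_3-x_1).\]
The supports of the two summands meet only at the origin. So $f$ is composed of the seven quadratic forms $0$, $(x_1\pm x_i)^2$ and $\frac23x_1^2-2x_i^2$, $i=2,3$. They have no common kernel, so $T=\gph\nabla f$ is not invariant under translation along any line. Nevertheless $|\Sp|=7<2^3$.
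\item Self-adjointness is essential in \eqref{EqMain}. Let $p(x):=\max\{x_1,\dots,x_n,-\sum_lx_l\}$. For small $\epsilon>0$ the piecewise linear mapping $x\mapsto x+\epsilon p(x)e_1$ is strongly monotone. Its graph contains no line, since $p(x)+p(-x)>0$ for $x\neq0$. Its SC derivative at the origin has only $n+1$ elements.
\end{enumerate}
\end{remark}

We now show that exponentially many of the inequalities in \eqref{EqTest} can be indispensable. Adding $\frac12\skalp{x,Qx}$ to a function with Lipschitzian gradient replaces each subspace $\gph A\in\Sp$ by $\gph(A+Q)$.

\begin{proposition}\label{PropInd}
Let $k\geq1$, $n=2k$ and
\[f(x):=\frac12\norm x^2-\frac12\sum_{i=1}^k\beta(x_{2i-1},x_{2i}).\]
Then $f$ is convex, $C^1$ and piecewise linear-quadratic, and its first degeneracy index at $(0,0)$ is $k$. There are $2^k$ subspaces $\gph A\in\Sp$ with the following property. For some symmetric matrix $Q$, the function $f+\frac12\skalp{\cdot,Q\,\cdot}$ is not variationally convex at $0$ for $0$, although $B+Q$ is positive definite for every other $\gph B\in\Sp$.
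\end{proposition}
\begin{proof}
The Hessians of $\frac12\beta$ are
\[0,\qquad\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\frac13\begin{pmatrix}-1&2\\2&-1\end{pmatrix}.\]
So $\Sp$ consists of the graphs of the matrices $I-D$, where $D$ is block diagonal with blocks from this list. These matrices are positive semidefinite, and $f$ is convex. The graph of $\nabla\beta$ contains the line spanned by $((1,-1),0)$ but no plane. By projecting onto the blocks we see that the largest subspaces in $T=\gph\nabla f$ have dimension $k=n-k$.

Let $J$ contain exactly one index from each pair $\{2i-1,2i\}$. There are $2^k$ such sets. Put $z:=\sum_{l\in J}e_l$ and $A:=I-\sum_{l\in J}e_le_l^T$. Then $\gph A\in\Sp$ and $\skalp{z,Az}=0$, whereas $\skalp{z,Bz}\geq1$ for every other $\gph B\in\Sp$. Consider
\[Q:=\tau\Big(I-\frac1kzz^T\Big)-\frac1{2k}I.\]
For $B\neq A$ the form $B-\frac1{2k}I$ is positive definite on $\R z$, which is the kernel of the projection $I-\frac1kzz^T$. Hence the finitely many matrices $B+Q$, $B\neq A$, are positive definite for large $\tau$. But $\skalp{z,(A+Q)z}=-\frac12$, so \eqref{EqTest} fails with $s=0$.
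\end{proof}

Finally, Theorem \ref{ThMain} limits the gap between the test \eqref{EqTest} and the weaker condition that involves only the graphical derivative at the reference pair.

\begin{corollary}\label{CorGap}
Let $f$ be prox-regular at $\xb$ for $\xba$, let $\partial f$ be $f$-attentively semismooth there, and let $\Sp$ be finite. Assume that $\skalp{z^*,z}\geq s\norm z^2$ for all $(z,z^*)\in T$. Then every piece of $T$ is an element $\rge(P,W)$ of $\Sp$ for which $PWP-sP$ has at most $\log_2|\Sp|$ negative eigenvalues, counted with multiplicity.
\end{corollary}
\begin{proof}
By Lemmas \ref{LemRed} and \ref{LemBlow}(ii), $T$ is piecewise linear and its pieces belong to $\Sp$. By Theorem \ref{ThMain}(ii), a piece $L=\rge(P,W)$ contains a subspace $F\subset T$ of dimension at least $n-\log_2|\Sp|$. The mapping $p\mapsto(Pp,Wp)$ is an isomorphism onto $L$. On the preimage of $F$ we have $\skalp{p,(PWP-sP)p}=\skalp{Wp,Pp}-s\norm{Pp}^2\geq0$.
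\end{proof}

This estimate is sharp up to an additive constant of one. Let $f$ be the sum of $(\sum_lx_l)^2-\frac12\norm x^2$ and the indicator of $\R^n_+$. The assumptions hold at $(0,0)$ with $s=0$ and $|\Sp|=2^n$, and the piece with $P=I$ has $n-1$ negative eigenvalues.

We do not know whether \eqref{EqMain} holds for all prox-regular functions, without either assumption of Theorem \ref{ThMain}(iii).

\end{document}
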